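\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,array,booktabs,microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\E}{\mathbb E}

\title{Posterior Consistency of the Maximum Tolerated Dose\\
via Toxicity Indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bayesian phase I designs choose doses from a posterior distribution for the
maximum tolerated dose (MTD). \citet{lee2026} proved that this posterior is
consistent for two monotone tree models of continuous toxicity under adaptive
allocation. That proof estimates all cell means and the variance, and then
bounds the likelihood uniformly over an unbounded parameter space. We give a
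simpler proof of the full theorem. A parameter with the wrong MTD puts the
toxicity probability of some cell on the wrong side of the target. After the
likelihood is weighted by a function of that cell's toxicity indicators,
consistency follows from two single-patient expectations and the
Cauchy--Schwarz inequality. No estimator, law of large numbers, martingale
convergence theorem, or uniform bound on the realized likelihood is needed. The
proof also gives an explicit exponential rate and permits weaker sampling
conditions.
\end{abstract}

\section{Introduction}
A phase I cancer trial looks for the largest dose at which the probability of a
dose-limiting toxicity (DLT) stays within a prescribed limit. This dose is the
maximum tolerated dose (MTD). Each assignment depends on earlier responses, so
the observations need not be independent or identically distributed. A basic
question is whether the MTD posterior nevertheless concentrates at the truth.

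\citet[Theorem~3, Appendix~F]{lee2026} answers this question for isotonic and
monotone Bayesian additive regression trees (\textbf{iBART} and \textbf{mBART})
on fixed dose cells. The proof first obtains consistency of the sample cell
means and pooled variance from martingale convergence and Kronecker's lemma. It
then expands the likelihood around these estimators and localizes the variance
and the means in turn. Most of the work goes into learning the whole parameter
and into excluding extreme means and variances.

We show that this work can be omitted. A wrong MTD requires a wrong answer to
one of finitely many questions: is the DLT probability in cell $j$ above or
below the target? Each question concerns a Bernoulli variable, and the
expectation of any function of that variable is affine in its success
probability. A single two-valued weight therefore handles every parameter that
gives the wrong answer, whatever its means and variance.
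Section~\ref{sec:model} states the model, and Section~\ref{sec:consistency}
contains the whole proof.

\paragraph{Novelty.}
The consistency theorem is due to \citet{lee2026}. Our method belongs to the
testing approach of \citet{schwartz1965} and uses iterated conditional
expectations as in \citet{walker2004}. The contribution is the reduction of
Lee's theorem to DLT indicators, together with a self-contained argument that
treats adaptive allocation and both sides of the posterior ratio with one
weighted product. The rate \eqref{eq:rate} and Proposition~\ref{prop:sampling}
are by-products. Appendix~\ref{app:related} credits the ingredients, and
Table~\ref{tab:comparison} compares the two proofs.

\section{Bayesian dose finding}
\label{sec:model}
\subsection{Problem setup}
We use the fixed-cell model of \citet{lee2026}. Points
$x_{\min}=c_0<\cdots<c_J=x_{\max}$ divide $\mathcal X=(x_{\min},x_{\max})$ into
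cells $B_1,\ldots,B_J$, with each interior cut assigned to one adjacent cell.
Let $j(x)$ index the cell containing $x$. A parameter $\vartheta=(u,v)$ consists
of cell means $u\in\mathbb R^J$ and a variance $v>0$. The response density in
cell $j$ is the $\mathcal N(u_j,v)$ density, written $p_{\vartheta,j}$. A
response of at least $\eta$ is a DLT, and its probability in cell $j$ is
\[
 q_j(\vartheta)=\int_\eta^\infty p_{\vartheta,j}(y)\,dy
 =\Phi\{(u_j-\eta)/\sqrt v\}.
\]

Patient $i$ receives dose $X_i$ and has response $Y_i$. The dose is chosen from
the history $\mathcal F_{i-1}$ by a rule that does not involve $\vartheta$. A
prior probability measure $\Pi$ on the parameter space $\Theta$ thus gives the
posterior
\begin{equation}
 \Pi_n(d\vartheta)\propto
 \prod_{i=1}^n p_{\vartheta,j(X_i)}(Y_i)\,\Pi(d\vartheta).
 \label{eq:posterior}
\end{equation}

\subsection{The MTD under \textnormal{iBART} and \textnormal{mBART}}
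For iBART, $\Theta=\mathbb R^J\times(0,\infty)$. For mBART, $\Theta$ is the
subset on which $u_1\le\cdots\le u_J$. Define the weighted isotonic projection
\[
 \mathcal Pu=\operatorname*{arg\,min}_{z_1\le\cdots\le z_J}
 \sum_{j=1}^J|B_j|(u_j-z_j)^2 .
\]
It fixes nondecreasing vectors, so one definition covers both models.

\begin{definition}[MTD functional; \citealp{lee2026}]
For a target DLT probability $\theta\in(0,1/2)$, put
\[
 r_j(\vartheta)=\Phi\bigl[\{(\mathcal Pu)_j-\eta\}/\sqrt v\bigr],\qquad
 \xi(\vartheta)=\sup\bigl(\{x_{\min}\}\cup
 \{x\in\mathcal X:r_{j(x)}(\vartheta)\le\theta\}\bigr).
\]
Cell $j$ is \emph{acceptable} under $\vartheta$ if $r_j(\vartheta)\le\theta$.
The MTD posterior $\Pi_n^\xi$ is the law of $\xi(\vartheta)$ under $\Pi_n$.
\end{definition}

\section{MTD posterior consistency}
\label{sec:consistency}
Let $\vartheta_0=(u_0,v_0)$ be the true parameter, with $u_0$ nondecreasing.
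Write $\xi_0=\xi(\vartheta_0)$ and
$\rho_j=r_j(\vartheta_0)=q_j(\vartheta_0)\in(0,1)$. Expectations and almost sure
statements refer to the true law of an indefinitely continued trial. The
assumptions are those of \citet{lee2026}.
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item[(A1)] Given $\mathcal F_{i-1}$ and $X_i$, the response $Y_i$ has density
$p_{\vartheta_0,j(X_i)}$.
\item[(A2)] For some $\kappa>0$, the counts
$N_{j,n}=\sum_{i\le n}\mathbf1\{X_i\in B_j\}$ satisfy
$\liminf_nN_{j,n}/n\ge\kappa$ almost surely for every $j$.
\item[(A3)] Every Euclidean neighborhood of $\vartheta_0$ in $\Theta$ has
positive prior mass.
\item[(A4)] $\rho_j\ne\theta$ for every $j$.
\end{enumerate}
By (A1), the normalizing integral in \eqref{eq:posterior}, divided by the true
likelihood, is positive and has mean one. The posterior is therefore almost
surely well defined. By (A4) and the arithmetic--geometric mean inequality,
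\[
 \beta_j:=\sqrt{\rho_j\theta}+\sqrt{(1-\rho_j)(1-\theta)}<1.
\]

\begin{theorem}[MTD consistency with an explicit rate]
\label{thm:main}
Under (A1)--(A4), for both iBART and mBART, almost surely
\begin{equation}
 \limsup_{n\to\infty}\frac1n\log\Pi_n\{\xi\ne\xi_0\}
 \le2\kappa\max_j\log\beta_j<0.
 \label{eq:rate}
\end{equation}
In particular, $\Pi_n^\xi\{z:|z-\xi_0|\ge\epsilon\}\to0$ almost surely for every
$\epsilon>0$.
\end{theorem}

\begin{proof}
\emph{A wrong MTD misclassifies a cell.} We first show that
\begin{equation}
 \{\xi\ne\xi_0\}\subseteq A_1\cup\cdots\cup A_J,\qquad
 A_j=\bigl\{\vartheta\in\Theta:
 (q_j(\vartheta)-\theta)(\rho_j-\theta)\le0\bigr\}.
 \label{eq:cover}
\end{equation}
The cells acceptable under $\vartheta_0$ are the first $k$, for some
$0\le k\le J$. If $\vartheta$ lies in no $A_j$, then $u_j<b$ for $j\le k$ and
$u_j>b$ for $j>k$, where $b=\eta+\sqrt v\,\Phi^{-1}(\theta)$. Project these two
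blocks of $u$ separately, ignoring an empty block. Each fit stays within the
range of its block, since otherwise clipping would preserve order and reduce the
error. The two fits thus lie on opposite sides of $b$ and join into a
nondecreasing vector. Being optimal on each block, this vector is
$\mathcal Pu$. Hence $\vartheta$ and $\vartheta_0$ have the same acceptable
cells and the same MTD.

\smallskip
\emph{Weighting the likelihood.} Fix $j$, and abbreviate $\rho=\rho_j$ and
$\beta=\beta_j$. Let $w(y)$ equal
\[
 w_+=\frac1\beta\sqrt{\frac\rho\theta}\quad\text{if }y\ge\eta,\qquad
 w_-=\frac1\beta\sqrt{\frac{1-\rho}{1-\theta}}\quad\text{if }y<\eta.
\]
Then $\theta w_++(1-\theta)w_-=1$ and $\rho/w_++(1-\rho)/w_-=\beta^2$, while
$w_+-w_-$ has the sign of $\rho-\theta$. With $I_i=\mathbf1\{X_i\in B_j\}$, set
\[
 m_i(\vartheta)=w(Y_i)^{I_i}\,
 \frac{p_{\vartheta,j(X_i)}(Y_i)}{p_{\vartheta_0,j(X_i)}(Y_i)},\qquad
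 M_n(\vartheta)=\prod_{i=1}^nm_i(\vartheta).
\]
The inserted factors do not depend on $\vartheta$, so
$d\Pi_n\propto M_n\,d\Pi$.

Write $\E_i$ for expectation given $\mathcal F_{i-1}$ and $X_i$. By (A1) and the
definition of $A_j$,
\begin{equation}
 \E_i\,m_i(\vartheta)=1+I_i\,(q_j(\vartheta)-\theta)(w_+-w_-)\le1
 \qquad(\vartheta\in A_j).
 \label{eq:first}
\end{equation}
When $X_i\in B_l$, the mean of the reciprocal is
\begin{equation}
 \E_i\,\frac1{m_i(\vartheta)}=
 \int w(y)^{-\mathbf1\{l=j\}}\,
 \frac{p_{\vartheta_0,l}(y)^2}{p_{\vartheta,l}(y)}\,dy,
 \label{eq:integral}
\end{equation}
which equals $\beta^{2I_i}$ at $\vartheta=\vartheta_0$. These $J$ nonrandom
integrals are continuous at $\vartheta_0$ by dominated convergence: on a bounded
neighborhood where $v\ge3v_0/4$, their integrands are at most a constant times
$e^{-y^2/(4v_0)}$. Given $\delta>0$, there is therefore a fixed neighborhood $U$
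of $\vartheta_0$ such that
\begin{equation}
 \E_i\,\frac1{m_i(\vartheta)}\le e^\delta\beta^{2I_i}
 \qquad(\vartheta\in U).
 \label{eq:second}
\end{equation}

\smallskip
\emph{Bounding the posterior.} Iterating \eqref{eq:first} and
\eqref{eq:second} and applying Tonelli's theorem shows that
\[
 S_n=\int_{A_j}M_n\,d\Pi,\qquad
 T_n=\int_U\prod_{i=1}^n\frac1{e^\delta\beta^{2I_i}m_i}\,d\Pi
 =e^{-n\delta}\beta^{-2N_{j,n}}\int_U\frac{d\Pi}{M_n}
\]
both have mean at most one. Thus $\sum_n(S_n+T_n)/n^2$ has finite mean, and
$S_n,T_n=o(n^2)$ almost surely. By (A3) and Cauchy--Schwarz,
$0<\Pi(U)^2\le\int_\Theta M_n\,d\Pi\int_UM_n^{-1}\,d\Pi$. Consequently,
\begin{equation}
 \Pi_n(A_j)=\frac{S_n}{\int_\Theta M_n\,d\Pi}
 \le\frac{S_nT_n}{\Pi(U)^2}\,e^{n\delta}\beta^{2N_{j,n}}.
 \label{eq:bound}
\end{equation}
By (A2), $\limsup_nn^{-1}\log\Pi_n(A_j)\le\delta+2\kappa\log\beta_j$ almost
surely. Letting $\delta\downarrow0$ along a sequence and using \eqref{eq:cover}
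proves \eqref{eq:rate}.
\end{proof}

\paragraph{Weaker sampling conditions.}
Inequality \eqref{eq:bound} holds under any allocation rule and involves the
count of only one cell. This gives two extensions, neither of which is needed
for Theorem~\ref{thm:main}. With $k$ the number of truly acceptable cells, let
$\mathcal J=\{k,k+1\}\cap\{1,\ldots,J\}$ for mBART and
$\mathcal J=\{1,\ldots,J\}$ for iBART.

\begin{proposition}[Local and sparse sampling]
\label{prop:sampling}
Assume (A1), (A3), and (A4). Then $\Pi_n\{\xi\ne\xi_0\}\to0$ almost surely under
either of the following conditions.
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item[(a)] The bound in (A2) holds for each $j\in\mathcal J$.
\item[(b)] $N_{j,n}/\log n\to\infty$ almost surely for each $j\in\mathcal J$,
and there are $a,c>0$ such that $\Pi\{\|\vartheta-\vartheta_0\|<t\}\ge ct^a$ for
all small $t>0$.
\end{enumerate}
\end{proposition}

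\begin{proof}
For nondecreasing $u$, the inequality $u_k<b$ extends to all lower cells and
$u_{k+1}>b$ extends to all higher cells. The union in \eqref{eq:cover} may
therefore be restricted to $\mathcal J$, which proves (a).

For (b), the $\vartheta$-gradients of the integrands in \eqref{eq:integral} are
bounded near $\vartheta_0$ by a constant times $(1+y^2)e^{-y^2/(4v_0)}$. The
integrals are thus Lipschitz there. For some constant $K$ and all large $n$,
\eqref{eq:second} holds with $U=\{\|\vartheta-\vartheta_0\|<1/n\}$ and
$\delta=K/n$. Use these choices in $T_n$, whose mean is still at most one. Then
\eqref{eq:bound} gives $\Pi_n(A_j)=o(n^{4+2a}\beta_j^{2N_{j,n}})$ almost surely,
and this tends to zero for $j\in\mathcal J$.
\end{proof}

\section{Discussion}
The posterior uses the continuous measurements, but their DLT indicators already
force it to the true MTD. This is why the bound \eqref{eq:rate} depends only on
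the sampling fraction, the true risks, and the target. Once \eqref{eq:cover} is
known, Gaussian densities are needed only for their positivity and for the
continuity of \eqref{eq:integral}. The argument does not pass through
concentration of $(u,v)$, which the original proof obtains along the way.

The practical limitation noted by \citet{lee2026} remains. A design that never
lowers the dose eventually stays in one cell, so for an interior MTD it does not
meet even the conditions of Proposition~\ref{prop:sampling}. For mBART, that
proposition shows that persistent sampling of the two cells adjacent to the MTD
would be enough. All results concern the exact posterior as $n\to\infty$.

\appendix
\section{Related methods}
\label{app:related}
The works below supply ideas or alternative routes. None of their results is
invoked in Section~\ref{sec:consistency}.

\paragraph{Likelihood localization.}
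The proof of \citet{lee2026} is the closest earlier work and the only previous
proof of this theorem known to us. We retain its use of the posterior ratio and
of a neighborhood with positive prior mass. Table~\ref{tab:comparison} lists the
steps that are removed or replaced. \citet{berk1970} studies consistency in
exponential models, and \citet[Theorem~3]{miller2021} gives criteria that include
a convexity condition. Miller's criteria assume that the normalized log
likelihood converges pointwise, which can fail here because the cell proportions
may oscillate. Applying them along subsequences would still require a strong law
for the adaptive data and an argument for uniformity.

\begin{table}[htbp]
\centering\small
\caption{\textbf{Ingredients of the two proofs of MTD consistency.}}
\label{tab:comparison}
\smallskip
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.19\textwidth}
>{\raggedright\arraybackslash}p{.39\textwidth}
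>{\raggedright\arraybackslash}p{.35\textwidth}@{}}
\toprule
Task & \citet{lee2026} & This paper\\
\midrule
MTD reduction & Continuity of the projection
& Sign conditions \eqref{eq:cover}\\
\addlinespace
Almost sure limits & Martingale convergence and Kronecker's lemma
& A nonnegative series with finite mean converges\\
\addlinespace
Estimation & Consistency of cell means and pooled variance & None\\
\addlinespace
Wrong parameters & Complete the square, localize the variance, then localize the
means & The affine identity \eqref{eq:first}\\
\addlinespace
Denominator & Uniform bound on a random function near the truth
& Continuity of \eqref{eq:integral} and Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Tests and likelihood moments.}
For independent, identically distributed data, the theory of
\citet{schwartz1965} excludes sets on which the mean of a bounded function
differs from its true value by a fixed amount in one direction; see
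\citet[Eq.~(4.1)]{choi2008}. The sets $A_j$ have this form within a cell.
\citet[proof of Theorem~4]{walker2004} bounds posterior numerators by iterating
a conditional Hellinger-affinity inequality, and \citet[Section~3]{choi2008}
suggest that this idea extends to dependent data. Our $\beta_j$ is the affinity
of two Bernoulli laws, and $w$ is a normalized square-root likelihood ratio of
the kind used in Hellinger testing \citep{birge1984}. Negative moments of
likelihood ratios control posterior denominators in \citet{shen2001}.

\paragraph{Adaptive sampling.}
Products of factors with conditional mean at most one are standard in sequential
testing; \citet{lin2026} use them with adaptively selected arms.
\citet{frick2023} use powers of likelihood ratios to study Bayesian learning when
signals depend on current beliefs. For binary toxicity, \citet{azriel2011} obtain
consistent MTD estimators from designs that concentrate on two doses.
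Proposition~\ref{prop:sampling}(a) is a posterior counterpart for mBART.
\end{document}
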